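# SynGAT: Optimal Privacy for One-Round Federated Graph Attention Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

FedGAT (Ambekar et al. 2024) prepares clients to train a Graph Attention Network (GAT) by sending each of them one message that does not depend on the model parameters. Its authors leave open whether such a message can carry a formal privacy guarantee. We determine the best accuracy that any differentially private protocol of this kind can reach. For fixed depth and width, $d$-dimensional features and minimum degree $n$, the optimal worst-case embedding error is

$$\tilde\Theta\big(\min\{1,\ d^{1/4}/\sqrt{\varepsilon n}\}\big).$$

This holds on every graph, provided that $d$ is at least logarithmic in $n$ and that neighborhoods cross client boundaries. The upper bound is attained by SynGAT, which publishes one table of synthetic features per layer. From these tables, clients approximate every layer at every node for all bounded parameters simultaneously, and they never exchange embeddings. We also show that error well below $1/\sqrt n$ permits feature reconstruction under any protocol, and that the FedGAT message reveals all neighbor features exactly. Our upper bound is information-theoretic: the clients are efficient, but the server is not.

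## 1 Introduction

When a graph is divided among clients, the embedding of a node depends on features that other clients must keep private. In a graph convolution, the first layer needs only a fixed weighted sum of these features, which can be sent once before training. In a GAT, the weights in this sum change with the parameters.

Ambekar et al. (2024) showed that one pre-training message can still serve for all parameter values. Their algorithm, FedGAT, has three aims: a single round of feature exchange, agreement with the centralized GAT, and protection of individual features. Its privacy argument is informal, and its layers after the first require clients to see each other's embeddings. Formal privacy and deeper networks are both among the problems that the authors leave open.

We ask *when these three aims can be met together, by any protocol*. Up to logarithmic factors, error $\eta$ is compatible with $(\varepsilon,\delta)$-differential privacy exactly when degrees exceed $\sqrt d/(\varepsilon\eta^2)$. Our **contributions** are as follows.

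- We introduce **SynGAT**, a private one-round protocol for GATs of any depth on any graph (Theorem 1). To our knowledge, it is the first such protocol with a guarantee for all parameter values.
- We prove a **matching lower bound** for all one-round protocols (Theorem 3). In the first layer the two bounds match node by node, so a single release is nearly optimal for all nodes at once.
- We prove a **query release theorem with no direct dependence on the number of parameters** (Theorem 2). General-purpose mechanisms give error $\tilde O(d^{3/4}/\sqrt{\varepsilon n})$ for one attention layer. This theorem gives the optimal $d^{1/4}$.
- We give **reconstruction attacks** on every sufficiently accurate one-round protocol (Theorem 4), and an exact attack on FedGAT (Proposition 5).

Section 2 reviews earlier work and Section 3 fixes the model. Section 4 describes SynGAT, Section 5 states the results, and Section 6 concludes. The appendices contain all proofs.

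## 2 Related Work

**Federated graph learning** with a pre-training round was developed for convolutions in FedGCN (Yao et al. 2023) and for attention in FedGAT. Guo et al. (2026) exchange noisy embeddings repeatedly under metric differential privacy, a weaker requirement than ours.

**Private graph networks** often perturb features (Sajadmanesh and Gatica-Perez 2021) or fixed aggregates (Sajadmanesh et al. 2023). On an $n$-regular graph, adding Gaussian noise to all neighborhood means gives error $\tilde O(\sqrt{d/n}/\varepsilon)$, and these means do not determine attention.

**Private query release** supplies the closest techniques. Private multiplicative weights (Hardt and Rothblum 2010; Hardt, Ligett, and McSherry 2012) answers a family $\mathcal Q$ of queries on a universe $\mathcal X$ with error $\tilde O(\log^{1/4}|\mathcal X|\,\log^{1/2}|\mathcal Q|/\sqrt{\varepsilon n})$. PREM (Ghazi et al. 2025) gives relative error, and hence this rate on all neighborhoods at once. For one attention layer both logarithms are $\tilde\Theta(d)$, which yields $d^{3/4}$. The factor involving $|\mathcal Q|$ is necessary for general queries (Lyu and Talwar 2025). Błasiok et al. (2019) use chaining to control the average error over queries, and Rosenblatt, Witter, and Musco (2026) control the average error over projections. We need the worst case, because training chooses its parameters after seeing the release.

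Our mechanism borrows several ideas:

- Settling a constant fraction of the data in each phase comes from PREM.
- Charging individuals only for updates that involve them follows Kaplan, Mansour, and Stemmer (2021) and Cohen and Lyu (2023).
- Gaussian priors and their use across scales come from PAC-Bayes theory (Langford and Shawe-Taylor 2002; Audibert and Bousquet 2007).
- Combining a public private release with one's own data is the billboard model of Hsu et al. (2014).

The new steps are a multiscale selection rule that removes the $\log|\mathcal Q|$ factor, and a reduction of deep attention to sums over individuals.

**Lower bounds** in our paper follow the scheme of Bun, Ullman, and Vadhan (2014), who compose reconstruction with fingerprinting. We use the Fourier attack of Dwork and Yekhanin (2008), which builds on Dinur and Nissim (2003), and the fingerprinting argument of Dwork et al. (2015). Li, Wang, and Woodruff (2021) used the hypercube in a related way for sketching non-smooth functions. We show that one LeakyReLU attention head supplies all the queries that these attacks need.

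## 3 Preliminaries

Norms are Euclidean for vectors and spectral for matrices. The letter $C$ denotes an absolute constant that may change between occurrences. Throughout, $0<\varepsilon\le1$ and $0<\delta\le1/3$. Tildes hide powers of $\log(Nd/\delta)$.

### 3.1 Graph Attention Networks

The graph has nodes $[N]$, with $N\ge2$. Node $i$ has a feature $x_i\in\mathbb R^d$ and a neighborhood $\mathcal N_i$ of size $n_i\ge1$. Self-loops and directed edges are allowed.

We consider a single-head GAT (Veličković et al. 2018) with $L$ layers of width $w$. Its parameters are $\mathcal W=(W^{(l)},a_1^{(l)},a_2^{(l)})_{l\le L}$ and its activations are $\phi$ and $\psi$. Put $g=\exp\circ\,\psi$, and define

$$F(t,a,z)=g(t+a\cdot z)\,(1,z)\in\mathbb R^{1+w},\qquad \Phi(u_0,u)=\phi(u/u_0).$$

Thus $F$ collects one neighbor's contributions to the softmax denominator and numerator. Starting from $h_i^{(0)}=x_i$, the network computes

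$$z_i^{(l)}=W^{(l)}h_i^{(l-1)},\qquad h_i^{(l)}=\Phi\Big(\frac1{n_i}\sum_{j\in\mathcal N_i}F\big(a_1^{(l)}\!\cdot z_i^{(l)},\,a_2^{(l)},\,z_j^{(l)}\big)\Big).\tag{1}$$

### 3.2 Private One-Round Protocols

The nodes are divided among $K$ clients. The graph is public and the features are private. As in the first step of FedGAT, a server receives all features.

In a *one-round protocol*, the server sends each client one randomized message. From this message and its own features, the client can compute an estimate $\hat h_i^{(l)}(\mathcal W)$ for each of its nodes and any parameters. The error is

$$\mathrm{err}_i^{(l)}=\sup_{\mathcal W}\big\|\hat h_i^{(l)}(\mathcal W)-h_i^{(l)}(\mathcal W)\big\|,$$

where $\mathcal W$ ranges over the parameters allowed by Assumption 1 below.

A message $M$ is $(\varepsilon,\delta)$-differentially private (DP) if $\Pr[M(x)\in E]\le e^\varepsilon\Pr[M(x')\in E]+\delta$ for every event $E$, whenever $x$ and $x'$ differ at one node. A protocol is *private* if each client's message satisfies this inequality for changes at nodes that the client does not own.

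## 4 SynGAT Algorithm

SynGAT replaces other nodes' features by synthetic ones. A synthetic feature need not resemble the true feature. Only averages over neighborhoods must agree, and they must agree for all parameters.

### 4.1 SynGAT for a Single GAT Layer

The server keeps a distribution $\nu_j$ over possible features for each node $j$. It privately searches for a neighborhood and a test function on which these distributions disagree with the data, and corrects them by multiplicative weights. A node that has taken part in too many corrections is deferred to a later phase. At the end, the server draws $y_j\sim\nu_j$. We call this procedure **Release** (Algorithm 1 in Appendix A).

A search over a net of parameters would cost a factor of about $\sqrt d$ in error. Instead, Release splits each test function into components at scales $s=1,\frac12,\frac14,\dots$, and searches scale $s$ under a Gaussian prior of variance $s^2$. The component has amplitude $O(s)$, and shifting the prior to a given bounded parameter costs relative entropy $O(s^{-2})$. The error is proportional to the amplitude times the square root of this entropy, so the scale cancels.

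### 4.2 SynGAT for Multiple GAT Layers

Later layers are not averages of functions of single features, so Release does not apply to them directly. We restore that form by using a fresh table $y^{(l)}=(y^{(l)}_j)_{j\le N}$ for each layer. Set $H_i^{(0)}(x)=x$ and

$$Z_i^{(l)}(x)=W^{(l)}H_i^{(l-1)}(x),\qquad H_i^{(l)}(x)=\Phi\Big(\frac1{n_i}\sum_{j\in\mathcal N_i}F\big(a_1^{(l)}\!\cdot Z_i^{(l)}(x),\,a_2^{(l)},\,Z_j^{(l)}(y_j^{(l)})\big)\Big).\tag{2}$$

Here $H_i^{(l)}(x)$ approximates the embedding of node $i$ when $x$ is its true feature. The function $Z_j^{(l)}$ involves only the first $l-1$ tables. Once these are published, layer $l$ is again an average of public functions of individual features.

The **SynGAT algorithm** has three steps.

**Step 1:** The server receives the features and rounds them to a $1/N$-net $\mathcal X$ of the unit ball, with $|\mathcal X|\le(3N)^d$.

**Step 2: Pre-training.** For $l=1,\dots,L$, the server produces $y^{(l)}$ by running Release with privacy $(\varepsilon/L,\delta/L)$ on the functions

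$$q_j(\theta,x)=v\cdot F\big(t,a_2^{(l)},Z_j^{(l)}(x)\big),\qquad \theta=(\mathcal W,t,v),\quad |t|\le1,\ \|v\|\le1.\tag{3}$$

Appendix C extends these functions to all $\theta$. Each client then receives the rows of the tables for its $L$-hop neighborhood.

**Step 3: Training rounds.** The owner of node $i$ uses $\hat h_i^{(l)}=H_i^{(l)}(x_i)$.

### 4.3 Model Training and Parameter Aggregation

Any federated optimizer can be applied to these embeddings. The tables can be reused for new labels and for hyperparameter searches at no further privacy cost. Our guarantee concerns the feature exchange. A client's parameter uploads also depend on its own data, and need whatever protection they would need in ordinary federated learning.

## 5 Analysis of SynGAT

We use the norm bounds of Ambekar et al. (2024) and normalize the activations.

**Assumption 1 (Bounded parameters).** Every $W^{(l)}$, $a_1^{(l)}$ and $a_2^{(l)}$ has norm at most $1$.

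**Assumption 2 (Bounded features).** Every $x_i$ has norm at most $1$.

**Assumption 3 (Activations).** The functions $\phi$ and $\psi$ are $1$-Lipschitz and vanish at $0$, and $\phi$ acts coordinatewise.

### 5.1 Communication Overhead

Let $B$ be the maximum degree and $B_L$ the largest size of a client's $L$-hop neighborhood. SynGAT sends $O(KB_LLd\log N)$ bits. The bound stated for FedGAT is $O(KB_LdB^3)$ scalars. In (2), each node is evaluated on at most $L+1$ inputs, so a client's computation costs at most $L+1$ ordinary forward passes. The server maintains distributions on $\mathcal X$, whose size is exponential in $d$.

### 5.2 Approximation Error Bounds for SynGAT

Let $I_0=i,I_1,I_2,\dots$ be the random walk that moves from each node $j$ to a uniform element of $\mathcal N_j$.

**Theorem 1 (Privacy and accuracy).** *On every graph, the tables $(y^{(1)},\dots,y^{(L)})$ are jointly $(\varepsilon,\delta)$-DP with respect to every node. For all features, with probability at least $1-1/N$, every node $i$ and layer $l\le L$ satisfy*

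$$\mathrm{err}_i^{(l)}\le C^Lw^{3/2}\log^4\!\Big(\frac{Nd}{\delta}\Big)\,\frac{d^{1/4}}{\sqrt\varepsilon}\,\sum_{m=0}^{l-1}\mathbb E\big[n_{I_m}^{-1/2}\big].$$

Joint privacy means that the guarantee survives collusion among clients. Nodes of low degree affect node $i$ only to the extent that a short walk from $i$ reaches them. Errors never exceed $2$, so the bound also holds in expectation.

Because the bound is uniform in $\mathcal W$, it transfers to training. Suppose that the training loss averages $1$-Lipschitz functions of the final embeddings, and that the training nodes have average error $\eta$. Then the SynGAT loss and the centralized loss differ by at most $\eta$ at every $\mathcal W$. Parameters within $\xi$ of optimal for the former are therefore within $\xi+2\eta$ of optimal for the latter, for any labels.

Theorem 1 rests on a result about general queries. For a standard Gaussian vector $G$, write $T_sq(\theta,x)=\mathbb E\,q(\theta+sG,x)$. Call a function $q:\mathbb R^p\times\mathcal X\to\mathbb R$ *$\kappa$-stable* if it is continuous in $\theta$ and, everywhere,

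$$|q|\le\kappa\qquad\text{and}\qquad|T_sq-q|\le\kappa s\quad\text{for all }s>0 .$$

**Theorem 2 (Release on all neighborhoods).** *Let $\mathcal X$ be finite, let $q_1,\dots,q_N$ be public $\kappa$-stable functions, and let $R\ge1$ and $0<\gamma<1$. Put $D=\log(|\mathcal X|/\delta)$. Release is an $(\varepsilon,\delta)$-DP map from $x\in\mathcal X^N$ to $y\in\mathcal X^N$. With probability at least $1-\gamma$, for every $i$,*

$$\sup_{\|\theta\|\le R}\Big|\frac1{n_i}\sum_{j\in\mathcal N_i}\big(q_j(\theta,x_j)-q_j(\theta,y_j)\big)\Big|\le C\kappa R\,\frac{D^{1/4}}{\sqrt{\varepsilon n_i}}\,\log^{5/2}\!\Big(\frac{ND}{\gamma\delta}\Big).$$

Neither the dimension $p$ nor the overlap between neighborhoods appears in this bound.

### 5.3 Privacy Limits of One-Round Protocols

Theorems 3 and 4 concern the standard GAT, under the following conditions.

- The activation $\psi$ is LeakyReLU with slope $\alpha\in[0,1)$, the activation $\phi$ is ReLU, ELU or the identity, and $w\ge2$.
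- Node $i$ has degree $n\ge4$, and at least half of its neighbors belong to other clients.
- The dimension satisfies $d\ge\max\{128,\,2\log_2n\}$.

The graph is otherwise arbitrary. The positive constants $c_\alpha$ and $C_\alpha$ depend only on $\alpha$.

**Theorem 3 (Lower bound).** *If $\delta\le1/(12n)$, then for every private one-round protocol there are features for which*

$$\mathbb E\,\mathrm{err}_i^{(1)}\ge\frac{c_\alpha}{\log^2n}\,\min\Big\{1,\ \frac{d^{1/4}}{\sqrt{\varepsilon n}}\Big\}.$$

*If the component of $i$ is a clique with self-loops, the same bound holds for $\mathrm{err}_i^{(l)}$ for each $l\le L$.*

Applying Theorem 3 to a node of minimum degree and comparing with Theorem 1 gives our main conclusion.

**Corollary (Optimal error).** *Fix $L$ and $w$, and suppose that a node of minimum degree $n$ meets the conditions of Theorem 3. Among private one-round protocols, the optimal worst-case value of $\mathbb E\max_{i,l}\mathrm{err}_i^{(l)}$ is $\tilde\Theta(\min\{1,d^{1/4}/\sqrt{\varepsilon n}\})$.*

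For comparison, the Gaussian mechanism releases the mean of one neighborhood with error $\tilde O(\sqrt d/(\varepsilon n))$. The optimal error for attention on that neighborhood is the square root of this quantity.

The next result does not depend on any definition of privacy.

**Theorem 4 (Reconstruction).** *There is a set of more than $n/4$ neighbors of $i$, all owned by other clients, with the following property. Fix the first $\lceil d/2\rceil$ coordinates of their features, and all other features, as in Appendix D. Let their remaining coordinates be $\xi_j/2$, for arbitrary vectors with $\|\xi_j\|\le1$. Under any one-round protocol, and for any unit vector $v$, the owner of $i$ can estimate the numbers $v\cdot\xi_j$ with root mean square error at most*

$$C_\alpha\sqrt n\,\log^2n\cdot\mathrm{err}_i^{(1)}.$$

*It uses $O(n\log n)$ evaluations of $\hat h_i^{(1)}$ and polynomial additional time.*

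The attack uses only the computed embeddings. Encrypting the message cannot prevent it, as long as the client can obtain those embeddings without further interaction. For FedGAT itself, no special choice of features is needed.

**Proposition 5 (FedGAT reveals features).** *From the matrices $M_{2i}(1),\dots,M_{2i}(d)$ that FedGAT sends for node $i$, one eigendecomposition recovers the multiset $\{x_j:j\in\mathcal N_i\}$ exactly.*

## 6 Conclusion

One-round federated attention can be both private and accurate at any fixed depth once degrees reach about $\sqrt d/(\varepsilon\eta^2)$. Below that threshold no protocol achieves both. In particular, on graphs of bounded degree, private per-node embeddings cannot be made arbitrarily accurate. Three questions remain.

**Efficient servers:** Generating private synthetic data is computationally hard in general (Ullman and Vadhan 2011). We do not know whether some other message attains the optimal error in polynomial time.

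**Deep layers on irregular graphs:** Our bounds match at each node in the first layer, and for the worst node and layer overall. We have not determined the optimal error at each node in later layers, or the optimal dependence on $L$ and $w$.

**Less trust:** We assume a public graph and a server that sees the features. Removing either assumption may change the rate.

## Appendix A: The Release Algorithm

**Scales.** Let $s_k=2^{-k}$ and let $\pi_k$ be the Gaussian law $N(0,s_k^2I_p)$. Define

$$f_{j0}=\frac{q_j}{2\kappa},\qquad f_{jk}=\frac{q_j-T_{\sqrt3s_k}q_j}{2\kappa s_k}\quad(k\ge1).$$

Stability gives $|f_{jk}|\le1$. Since $T_sT_{\sqrt3s}=T_{2s}$, we have $2\kappa s_kT_{s_k}f_{jk}=T_{s_k}q_j-T_{s_{k-1}}q_j$ for $k\ge1$. These terms telescope, and $T_sq_j\to q_j$ as $s\to0$, so

$$q_j=2\kappa\sum_{k\ge0}s_k\,T_{s_k}f_{jk}.\tag{4}$$

**Constants.** Set

$$J=\lfloor\log_2N\rfloor+1,\qquad\rho=\frac{\varepsilon^2}{128J\log(1/\delta)},\qquad\tau=\log\frac{12N^5D}{\gamma},\qquad\tau_k=R^24^k+\tau,$$

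$$a_{ik}=2\Big(\frac D\rho\Big)^{1/4}\sqrt{\frac{\tau_k}{n_i}},\qquad\beta_{ik}=\frac{a_{ik}}4\sqrt{\frac\rho D}.$$

Here $J$ is the number of phases, $\rho$ is a node's budget in one phase, $a_{ik}$ is a step size and $\beta_{ik}$ is an inverse temperature. They satisfy

$$\beta_{ik}a_{ik}n_i=\tau_k,\qquad a_{ik}^2n_i\ge4\tau_k.\tag{5}$$

**Algorithm 1 (Release).** Initially every node is unsettled. Run the following phase $J$ times.

1. Let $A$ be the set of unsettled nodes. For each $j\in A$, reset $\nu_j$ to the uniform distribution on $\mathcal X$ and reset its charge to $0$.
2. Call $(i,k)$ *eligible* if $0\le k<J$, $a_{ik}\le1$ and $\mathcal N_i\cap A\neq\emptyset$. Define
$$S_{ik}(\theta)=\sum_{j\in\mathcal N_i\cap A}\Big(f_{jk}(\theta,x_j)-\mathbb E_{y\sim\nu_j}f_{jk}(\theta,y)\Big).$$
3. Draw one outcome with probability proportional to its weight. The outcome STOP has weight $1$. For eligible $(i,k)$ and $\sigma=\pm1$, the outcome $(i,k,\sigma,\theta)$ has weight
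$$\exp\big(\beta_{ik}(\sigma S_{ik}(\theta)-2a_{ik}n_i)\big)\,\pi_k(d\theta).$$
4. If the outcome is $(i,k,\sigma,\theta)$, do the following for each $j\in\mathcal N_i\cap A$. Multiply $\nu_j(y)$ by $\exp(\sigma a_{ik}f_{jk}(\theta,y))$ and normalize. Add $\beta_{ik}^2$ to the charge of $j$, and remove $j$ from $A$ if its charge is now at least $\rho$. Then return to step 2.
5. If the outcome is STOP, declare the nodes remaining in $A$ settled, keep their distributions, and end the phase.

After the last phase, output independent samples $y_j\sim\nu_j$ for all $j$.

**Termination.** Eligible pairs satisfy $\sqrt{\rho/D}/(4N)\le\beta_{ik}^2\le\rho$. A node's charge in one phase is therefore at most $2\rho$. Every update charges some node, so a phase has at most $1+8N^2\sqrt{\rho D}\le2N^2D$ draws. Since $J\le N$, there are at most $2N^3D$ draws in all.

## Appendix B: Proof of Theorem 2

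**Claim 1.** *Release is $(\varepsilon,\delta)$-DP.*

**Proof:** Let $x$ and $x'$ differ at node $j$. The sets, distributions and charges are determined by the previous outcomes, so they agree under the two inputs once these outcomes are fixed.

For the next outcome $o$, put $b(o)=2\beta_{ik}$ if $o=(i,k,\sigma,\theta)$ and $j\in\mathcal N_i\cap A$. Put $b(o)=0$ otherwise. Passing from $x$ to $x'$ multiplies the weight of $o$ by $e^{u(o)}$, where $|u|\le b$. With expectations taken under $x$, the log-likelihood ratio of this draw is

$$\ell(o)=-u(o)+\log\mathbb Ee^{u}.$$

Let $\lambda=2\log(1/\delta)/\varepsilon\ge1$ and $z=\lambda b$. From $a_{ik}\le1$ and $D\ge\log(1/\delta)$ we get $z\le\frac\lambda2\sqrt{\rho/D}\le1/8$. Put $v=-\lambda u-4z^2$, so that $|v|\le3z/2$. The inequality $e^r\le1+r+r^2$ for $|r|\le1$ gives, at every outcome,

$$\lambda(e^u-1)+(e^v-1)\le\lambda u+z^2+v+\tfrac94z^2\le0.$$

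Using $r\le e^{r-1}$, we obtain

$$\mathbb Ee^{\lambda\ell-4z^2}=(\mathbb Ee^u)^\lambda\,\mathbb Ee^v\le\exp\big(\mathbb E[\lambda(e^u-1)+e^v-1]\big)\le1.$$

Hence $\exp\sum(\lambda\ell-4z^2)$, with the sum taken over successive draws, is a supermartingale. The total charge of $j$ over all phases is at most $2\rho J$, so on every transcript

$$\sum4z^2\le32\lambda^2\rho J=\log(1/\delta).$$

Markov's inequality gives $\Pr[\sum\ell>\varepsilon]\le e^{-\lambda\varepsilon}/\delta=\delta$. The transcript is therefore $(\varepsilon,\delta)$-DP. The final sampling is post-processing. ∎

For accuracy, define the sampling error

$$S'_{ik}(\theta)=\sum_{j\in\mathcal N_i}\Big(f_{jk}(\theta,y_j)-\mathbb E_{y\sim\nu_j}f_{jk}(\theta,y)\Big).$$

Call a run *good* if the following three conditions hold.

- (a) Every update has $\sigma S_{ik}(\theta)\ge a_{ik}n_i$.
- (b) Whenever STOP is drawn, the other outcomes have total weight at most $e^\tau$.
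- (c) For all $i$, all $k<J$ and both signs, $\int e^{\sigma a_{ik}S'_{ik}}\,d\pi_k\le\exp(a_{ik}^2n_i/2+\tau)$.

**Claim 2.** *A run is good with probability at least $1-\gamma$.*

**Proof:** There are at most $2N^2$ triples $(i,k,\sigma)$. By (5), the outcomes that violate (a) have total weight at most $2N^2e^{-\tau}$, and the normalizing constant is at least $1$. A draw violates (b) with conditional probability at most $e^{-\tau}$.

Given the transcript, Hoeffding's lemma gives $\mathbb Ee^{\sigma a_{ik}S'_{ik}(\theta)}\le e^{a_{ik}^2n_i/2}$ for each $\theta$. Integrating over $\pi_k$ and applying Markov's inequality shows that a triple violates (c) with probability at most $e^{-\tau}$.

The total failure probability is at most $\big(2N^3D(2N^2+1)+2N^2\big)e^{-\tau}\le\gamma$. ∎

**Claim 3.** *In a good run every node is settled.*

**Proof:** Consider a phase that starts with the set $A_0$. The potential $\sum_{j\in A_0}\log(1/\nu_j(x_j))$ is nonnegative and starts at no more than $|A_0|D$. By Hoeffding's lemma and (a), an update lowers it by at least

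$$a_{ik}\sigma S_{ik}(\theta)-a_{ik}^2n_i/2\ \ge\ a_{ik}^2n_i/2.$$

The same update adds a total charge of at most $\beta_{ik}^2n_i=\frac{\rho}{8D}\cdot a_{ik}^2n_i/2$. The charges in this phase therefore sum to at most $\rho|A_0|/8$, and at most $|A_0|/8$ nodes leave $A$. After $J$ phases, at most $N8^{-J}<1$ nodes are unsettled. ∎

**Claim 4.** *In a good run, for all $i$, all $k<J$ and all $\|\theta\|\le R$,*

$$\Big|\sum_{j\in\mathcal N_i}\big(T_{s_k}f_{jk}(\theta,x_j)-T_{s_k}f_{jk}(\theta,y_j)\big)\Big|\le4Ja_{ik}n_i.$$

**Proof:** The left side is at most $2n_i$, so we may assume $a_{ik}\le1$. The relative entropy of $N(\theta,s_k^2I_p)$ with respect to $\pi_k$ is $\|\theta\|^2/(2s_k^2)\le R^24^k$. The Donsker–Varadhan inequality thus gives, for every bounded measurable $U$,

$$T_{s_k}U(\theta)\le\log\int e^U\,d\pi_k+R^24^k.\tag{6}$$

Consider the end of a phase. If $\mathcal N_i\cap A$ is empty, then $S_{ik}=0$. Otherwise (b) and (5) give $\int e^{\sigma\beta_{ik}S_{ik}}d\pi_k\le e^{\tau+2\tau_k}$ for both signs. By (6),

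$$|T_{s_k}S_{ik}(\theta)|\le3\tau_k/\beta_{ik}=3a_{ik}n_i.$$

Likewise, (c), (6) and (5) give

$$|T_{s_k}S'_{ik}(\theta)|\le a_{ik}n_i/2+\tau_k/a_{ik}\le a_{ik}n_i.$$

By Claim 3, the final sets $A$ of the $J$ phases partition the nodes. The sum in the claim therefore equals the sum over phases of the final values of $T_{s_k}S_{ik}(\theta)$, minus $T_{s_k}S'_{ik}(\theta)$. Its absolute value is at most $(3J+1)a_{ik}n_i$. ∎

To finish, substitute Claim 4 into (4), and use $|f_{jk}|\le1$ for $k\ge J$. The error at node $i$ is at most

$$8\kappa J\sum_{k<J}s_ka_{ik}+\frac{8\kappa}N\ \le\ 16\kappa J\Big(\frac D\rho\Big)^{1/4}\frac{JR+2\sqrt\tau}{\sqrt{n_i}}+\frac{8\kappa}N.$$

Each of $J$, $\tau$ and $\log(1/\delta)$ is $O(\log(ND/(\gamma\delta)))$. Substituting the value of $\rho$ proves Theorem 2. ∎

## Appendix C: Proof of Theorem 1

**Lipschitz bounds.** When $|t|,\|a\|,\|z\|\le1$, the argument of $g$ lies in $[-2,2]$. On this interval, $g$ takes values in $[e^{-2},e^2]$ and is $e^2$-Lipschitz. So $F$ is bounded and Lipschitz, with absolute constants.

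Averages of values of $F$ lie in the set $\{u_0\ge e^{-2},\ \|u\|\le u_0\}$. On this set,

$$\|u/u_0-u'/u_0'\|\le e^2\big(\|u-u'\|+|u_0-u_0'|\big).$$

So $\Phi$ is Lipschitz with an absolute constant and takes values in the unit ball. By induction, all vectors $h,z,H,Z$ lie in the unit ball, and $x\mapsto Z_j^{(l)}(x)$ is $C^l$-Lipschitz.

**Extension to all parameters.** Regard $\theta=(\mathcal W,t,v)$ as a Euclidean vector. Each allowed $W^{(l)}$ has squared Frobenius norm at most $w$, so every allowed $\theta$ has norm at most

$$R=\sqrt{L(w+2)+2}.$$

For arbitrary $\theta$, evaluate (2) and (3) with three changes.

- Project $t$, $v$ and each attention vector onto its unit ball.
- For $m\ge2$, project $W^{(m)}$ onto the spectral unit ball, using the Frobenius metric.
- Replace $Z_j^{(1)}(x)$ by the projection of $W^{(1)}x$ onto the unit ball.

These projections are nonexpansive, and they change nothing when $\theta$ is allowed.

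**Claim 5.** *For any fixed earlier tables, the extended functions (3) are $\kappa$-stable with $\kappa=C^Lw\sqrt{\log N}$.*

**Proof:** They are continuous and bounded by $C$. Fix $x$, and let $Y$ consist of $x$ and all rows of the earlier tables, so that $|Y|\le NL$. Write $\theta=(W^{(1)},\vartheta)$, where $\vartheta$ has at most $CLw^2$ coordinates. For two parameter vectors, set

$$\omega=\max_{y\in Y}\|(W^{(1)}-W'^{(1)})y\|+\|\vartheta-\vartheta'\|.$$

For every node $j$, every $y\in Y$ and every $m\le l$, the two values of $Z_j^{(m)}(y)$ differ by at most $C^m\omega$. This is immediate for $m=1$. The inductive step follows from the Lipschitz bounds, because (2) evaluates the earlier functions only at points of $Y$. Consequently,

$$|q_j(\theta,x)-q_j(\theta',x)|\le C^L\omega.$$

Now take $\theta'=\theta+sG$, and let $G_1$ be the $w\times d$ block of $G$. For $\|y\|\le1$, the variable $\|G_1y\|$ has mean at most $\sqrt w$ and is a $1$-Lipschitz function of $G_1$. Gaussian concentration and the maximal inequality give

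$$\mathbb E\,\omega\le s\big(\sqrt w+\sqrt{2\log(NL)}+C\sqrt L\,w\big).$$

The claim follows after enlarging $C$. ∎

**Privacy.** Rounding acts separately on each feature. The functions used for table $l$ depend on the data only through the earlier tables. Claim 1 and adaptive composition over the $L$ calls therefore give $(\varepsilon,\delta)$-DP.

**Accuracy.** Apply Theorem 2 to each call, with $\gamma=1/(NL)$ and $D\le d\log(3N)+\log(L/\delta)$. Taking the supremum over $v$ turns its conclusion into a bound in norm. Undoing the rounding costs at most $C^L/N$. Thus, with probability at least $1-1/N$, for all $i$, $l$, allowed $\mathcal W$ and $|t|\le1$,

$$\Big\|\frac1{n_i}\sum_{j\in\mathcal N_i}\Big(F\big(t,a_2^{(l)},Z_j^{(l)}(y_j^{(l)})\big)-F\big(t,a_2^{(l)},Z_j^{(l)}(x_j)\big)\Big)\Big\|\le\eta_i,\tag{7}$$

where $\eta_i=C^Lw^{3/2}\log^4(Nd/\delta)\,d^{1/4}/\sqrt{\varepsilon n_i}$.

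Since (7) holds for all $t$, we may take $t=a_1^{(l)}\cdot Z_i^{(l)}(x_i)$. Also $\|Z_j^{(l)}(x_j)-z_j^{(l)}\|\le\mathrm{err}_j^{(l-1)}$ for every $j$, where $\mathrm{err}_j^{(0)}=0$. Comparing (1) with (2) gives

$$\mathrm{err}_i^{(l)}\le C\Big(\eta_i+\mathrm{err}_i^{(l-1)}+\frac1{n_i}\sum_{j\in\mathcal N_i}\mathrm{err}_j^{(l-1)}\Big).$$

Let $Q$ be the transition matrix of the random walk. Iterating yields, coordinatewise,

$$\mathrm{err}^{(l)}\le\sum_{m<l}C^{m+1}(I+Q)^m\eta\le L(2C)^L\sum_{m<l}Q^m\eta.$$

Since $(Q^m\eta)_i=\mathbb E\,\eta_{I_m}$, this proves Theorem 1. ∎

## Appendix D: Proofs of the Privacy Limits

**The instance.** Let $d'=\lfloor d/2\rfloor$ and let $r$ be an integer with $1\le r\le n/4$. Let $m=2^k$ be the largest power of two with $mr\le n/2$. Then $k\ge1$, $mr>n/4$ and $k+1\le\log_2n\le d-d'$.

Choose $mr$ neighbors of $i$ that belong to other clients. Split them into groups of size $r$, indexed by $u\in\{0,1\}^k$. A node $j$ in group $u$ has the feature

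$$x_j=\tfrac12\big(1,\ u/\sqrt k,\ 0,\dots,0,\ \xi_j\big),\qquad\xi_j\in\mathbb R^{d'},\quad\|\xi_j\|\le1.$$

All other nodes have feature $0$. Let $\Xi_u$ be the sum of the $\xi_j$ in group $u$. For $S\subseteq[k]$, write $u(S)=\sum_{s\in S}u_s$ and

$$\widehat\Xi(S)=\sum_u(-1)^{u(S)}\,\Xi_u.$$

Abbreviate $\mathrm{err}_i^{(1)}$ to $\eta$.

**Claim 6.** *For every $S$ and every unit vector $v$, the client can compute $v\cdot\widehat\Xi(S)$ to within $C_\alpha k^2n\eta$ from $2(k+3)$ evaluations.*

**Proof:** Let $\mu=1/(5k)$ and $\Gamma(s)=g(\mu s)$. For $t\in\{-1,\dots,k+1\}$, take $a_1=0$ and $a_2=e_1$. Let the first two rows of $W$ be

$$2\mu\big(-t,\ \sqrt k\,\mathbf 1_S,\ 0,\dots,0\big)\qquad\text{and}\qquad(0,\dots,0,\ \pm v),$$

and let the other rows vanish. The rows are orthogonal and have norm at most $1$, so Assumption 1 holds.

A node in group $u$ has attention score $\Gamma(u(S)-t)\le e^{2/5}<2$. Every other neighbor has score $1$. The softmax denominator $\Delta\le2n$ is therefore known to the client. The second coordinate of $h_i^{(1)}$ is

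$$\phi\Big(\pm\frac{V(t)}{2\Delta}\Big),\qquad\text{where}\quad V(t)=\sum_u\Gamma(u(S)-t)\;v\cdot\Xi_u.$$

Each allowed $\phi$ satisfies $\phi(s)_+-\phi(-s)_+=s$. The two signs thus give $V(t)$ to within $8n\eta$.

We have $\Gamma(s)=e^{\mu s}$ for $s\ge0$ and $\Gamma(s)=e^{\alpha\mu s}$ for $s\le0$. For integer $s$, direct substitution gives

$$\Gamma(s+1)-(e^\mu+e^{\alpha\mu})\Gamma(s)+e^{(1+\alpha)\mu}\Gamma(s-1)=(e^\mu-e^{\alpha\mu})\,\mathbf 1[s=0].$$

The coefficients on the left have absolute sum at most $5$, and $e^\mu-e^{\alpha\mu}\ge(1-\alpha)\mu$. So for $0\le t\le k$, the estimates of $V(t-1)$, $V(t)$ and $V(t+1)$ give $\sum_{u:\,u(S)=t}v\cdot\Xi_u$ to within $200kn\eta/(1-\alpha)$. The alternating sum over $t$ proves the claim. ∎

**Proof of Theorem 4:** Take $r=1$. Apply Claim 6 to all $m$ sets $S$ and invert the Walsh transform. By Parseval's identity, errors of at most $E$ in all coefficients give root mean square error at most $E/\sqrt m$ in the values $v\cdot\Xi_u$. Here $E=C_\alpha k^2n\eta$ and $m>n/4$, which gives the stated bound. ∎

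The next claim is the standard fingerprinting bound. We include its proof to fix the constants.

**Claim 7.** *Let $p$ be uniform on $[-1,1]^{d'}$. Given $p$, let $X_1,\dots,X_r\in\{\pm1\}^{d'}$ be independent, with independent coordinates and mean $p$. Let $\bar X$ be their average. Suppose that $r\le\sqrt{d'}/(8\varepsilon)$ and $r\delta\le1/24$. Then every $(\varepsilon,\delta)$-DP estimator $M=M(X_1,\dots,X_r)$ has $\mathbb E\|M-\bar X\|>\sqrt{d'}/6$.*

**Proof:** Suppose otherwise. Clip $M$ to $[-1,1]^{d'}$, which does not increase its error. Then

$$\mathbb E\langle p,M\rangle\ge\mathbb E\langle p,\bar X\rangle-\sqrt{d'}\;\mathbb E\|M-\bar X\|\ge d'/3-d'/6=d'/6.$$

Differentiating the likelihood gives, for each coordinate $c$,

$$(1-p_c^2)\,\partial_{p_c}\mathbb E[M_c\mid p]=\mathbb E\Big[M_c\sum_s(X_{sc}-p_c)\ \Big|\ p\Big].$$

Put $U_s=\langle M,X_s-p\rangle$. Integration by parts in each $p_c$ yields

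$$\sum_s\mathbb EU_s=2\,\mathbb E\langle p,M\rangle\ge d'/3.$$

Let $M'$ be the output when $X_s$ is replaced by a conditionally independent copy, and put $U'_s=\langle M',X_s-p\rangle$. Then $\mathbb EU'_s=0$ and $\mathbb E(U'_s)^2\le d'$. The positive and negative parts of $U'_s$ therefore have the same mean, which is at most $\sqrt{d'}/2$.

Both $U_s$ and $U'_s$ are bounded by $2d'$ in absolute value. Integrating the DP inequality over their upper and lower tails gives

$$\mathbb EU_s\le(e^\varepsilon-e^{-\varepsilon})\sqrt{d'}/2+4d'\delta\le1.2\,\varepsilon\sqrt{d'}+4d'\delta.$$

Hence $\sum_s\mathbb EU_s\le(0.15+1/6)d'<d'/3$, a contradiction. ∎

**Proof of Theorem 3:** Take

$$r=\min\big\{\lfloor\sqrt{d'}/(8\varepsilon)\rfloor,\ \lfloor n/4\rfloor\big\}.$$

Then $r\ge1$ because $d'\ge64$, and $r\delta\le1/24$. Fill the groups independently as in Claim 7, with $\xi_j=X_j/\sqrt{d'}$.

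For each $S$, apply Claim 6 to every $v$ in a fixed finite $1/2$-net of the unit sphere. Choose a vector that minimizes the largest disagreement with these estimates. If each estimate has error at most $E$, this vector lies within $4E$ of $\widehat\Xi(S)$.

Invert the Walsh transform and divide by $r$. This gives estimates $M_u$ of the group means $\Xi_u/r$. By Parseval's identity and $n<4mr$,

$$\frac1m\sum_u\|M_u-\Xi_u/r\|\le\frac{4C_\alpha k^2n\eta}{r\sqrt m}\le16C_\alpha k^2\sqrt m\,\eta.\tag{8}$$

The client's own features are fixed, so each $M_u$ is obtained by post-processing its message. Treat the other groups as internal randomness. Then $M_u$ is an $(\varepsilon,\delta)$-DP function of group $u$. By Claim 7, the left side of (8) has expectation greater than $1/6$.

Since $m\le n/r$ and $k\le\log_2n$, we conclude that

$$\mathbb E\eta\ge\frac{\sqrt{r/n}}{96\,C_\alpha k^2}\ge\frac{c_\alpha}{\log^2n}\min\Big\{1,\ \frac{d^{1/4}}{\sqrt{\varepsilon n}}\Big\}.$$

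Some fixed choice of features attains at least this average.

Finally, suppose that the component of $i$ is a clique with self-loops. Because $a_1=0$, all its nodes have the same first-layer embedding. Set all later weight matrices to the identity. Each later layer then only applies $\phi$, which preserves positive parts. Claim 6 uses only positive parts, so the whole argument applies with $\eta=\mathrm{err}_i^{(l)}$. ∎

**Proof of Proposition 5:** FedGAT sends $M_{2i}(s)=\sum_{j\in\mathcal N_i}x_j(s)\,\mathcal U_j$ for $s\le d$. The matrices $\mathcal U_j$ are secret. By their construction, they satisfy $\mathcal U_j^2=\mathcal U_j$, $\operatorname{tr}\mathcal U_j=1$, and $\mathcal U_j\mathcal U_{j'}=0$ for $j\ne j'$.

We use standard simultaneous diagonalization. Draw a Gaussian vector $b\in\mathbb R^d$. Almost surely, the map $x\mapsto b\cdot x$ is injective on the set consisting of the neighbor features and $0$. The matrix

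$$\sum_sb(s)M_{2i}(s)=\sum_j(b\cdot x_j)\,\mathcal U_j$$

is diagonalizable. For each nonzero feature $x$ that occurs, its spectral projector at the eigenvalue $b\cdot x$ is $P=\sum_{j:\,x_j=x}\mathcal U_j$. The multiplicity of $x$ is $\operatorname{tr}P$, and its coordinates are

$$x(s)=\operatorname{tr}\big(PM_{2i}(s)\big)/\operatorname{tr}P.$$

The remaining neighbors have feature $0$. ∎
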